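# Distributed Convex Optimisation with Õ(d^{7/5}) Bits per Node

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $N$ nodes holds a convex Lipschitz function of $d$ variables, and the nodes must minimise the sum of these functions to accuracy $\varepsilon$ using point-to-point messages. Without further assumptions, the best known protocols with polylogarithmic dependence on $1/\varepsilon$ are cutting-plane methods, which send $\tilde O(Nd^2)$ bits. We give a randomised protocol that sends $\tilde O(Nd^{7/5}+\mathrm{poly}(d))$ bits, counting both directions. It assumes no smoothness, no bound on the condition number and no finite description of the inputs. Its exponent is also below the $3/2$ that interior-point methods achieve for the special case of linear programming. As a by-product, a sum of $N$ convex functions can be minimised to high accuracy with $\tilde O(N\sqrt d+\mathrm{poly}(d))$ first-order oracle calls, compared with $\tilde O(Nd)$ for cutting-plane methods. The main tool is a centre for convex bodies that lies deep inside the body, like the centroid, and moves little as the body shrinks, like the Steiner point.

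## 1 Introduction

When data is spread over many machines, the cost of optimisation is largely determined by how much a typical machine has to send and receive. We study this quantity in the setting of Alistarh and Korhonen [1]. Node $i$ holds a convex function $f_i\colon[0,1]^d\to\mathbb R$. Writing $F=\sum_{i=1}^N f_i$, a coordinator must output $z\in[0,1]^d$ with

$$F(z)\le \min_{x\in[0,1]^d}F(x)+\varepsilon. \tag{1}$$

Alistarh and Korhonen show that, at high accuracy, order $Nd\log(1/\varepsilon)$ bits are necessary even for quadratics. They match this by quantised gradient descent when the condition number $\kappa$ is constant, and ask what happens beyond that case.

Gradient methods pay a power of $\kappa$, or a power of $1/\varepsilon$ for non-smooth inputs. The general alternative, going back to Tsitsiklis and Luo [2], is a cutting-plane method. It takes $\tilde O(d)$ steps and exchanges a vector with every node in each step. Each node therefore pays about $d^2$ bits, the price of a full Hessian. Better bounds are known for structured problems such as least squares and linear programming [4].

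Is a quadratic cost per node necessary when the inputs are only known to be convex?

### 1.1 Contribution

We show that it is not. Throughout, $L=\Theta(\log(2NdG/\varepsilon))$, and $\tilde O$ hides powers of $L$.

**Theorem 1.** *Let $f_1,\dots,f_N$ be convex and $G$-Lipschitz on $[0,1]^d$, and let $0<\varepsilon\le G$. There is a randomised protocol that solves (1) with probability at least $2/3$ and communicates*

$$N d^{7/5}L^{O(1)}+(dL)^{O(1)}\quad\text{bits in total.}$$

The same algorithm, with different parameters, gives a bound for sequential optimisation.

**Theorem 2.** *Suppose the $f_i$ are convex and $G$-Lipschitz on $\mathbb R^d$, and one oracle call returns the value and a subgradient of one $f_i$ at one point. Then (1) can be solved with probability at least $2/3$ using $N\sqrt d\,L^{O(1)}+(dL)^{O(1)}$ calls.*

The exponent $7/5$ arises as follows. The coordinator models $F$ using a sample of the nodes, and keeps a shrinking convex body that contains the optimum. It averages $T$ successive centres of this body. If the model misrepresents a node at one of these centres, that node joins the model and is treated exactly from then on. Each node can thus spoil only one term of the average. It therefore suffices to check each centre beforehand on a step shortened by a factor of $T$.

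We choose coordinates in which the centres travel a total distance of $\tilde O(d)$, while a standard Gaussian perturbation is harmless to almost all nodes. With $O(T)$ broadcasts, the nodes always know the centre to within $\tilde O(d/T)$. They therefore know the shortened step to within $\tilde O(d/T^2)$.

The remaining displacement is expressed through $k$ random vectors sent in advance. The resulting error is a harmless Gaussian once $k\approx d^2/T^4$. A node receives $\tilde O(T+k)$ vectors, and $T=d^{2/5}$ balances the two terms.

### 1.2 Discussion

**Implications.** Once $N$ exceeds a fixed polynomial in $d$, no amount of ill-conditioning forces more than $\tilde O(d^{7/5})$ bits per node. All but $\sqrt N(dL)^{O(1)}$ nodes send only $\tilde O(d)$ bits in our protocol. Most of their cost lies in receiving.

**Extensions.** Suppose node $i$ holds a closed convex set $K_i\subseteq[0,1]^d$, and the goal is to minimise $\langle c,x\rangle$, with $|c|\le1$, over their non-empty intersection. For $\varepsilon\le1$, apply Theorem 1 to

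$$f_i(x)=\langle c,x\rangle/N+(2\sqrt d/\varepsilon)\operatorname{dist}(x,K_i).$$

The output is within $\varepsilon$ of every $K_i$, and its value is at most $\varepsilon$ above the optimum. This covers linear programs with any number of inequalities. For semidefinite programs over bounded $n\times n$ matrices, the leading term becomes $\tilde O(Nn^{14/5})$, compared with $\tilde O(Nn^4)$ in [3].

**Limitations.** The additive polynomial has a large degree, which we have not optimised, so the improvement concerns large $N$. We also do not prove that $7/5$ is the optimal exponent.

## 2 Related work

The table lists total communication in the coordinator model, up to factors depending on logarithms and word length.

| | Inputs | Bits | Reference |
|---|---|---|---|
| Lower bound | quadratics | $Nd$ | [1] |
| Upper bound | smooth, strongly convex | $Nd\kappa$ | [1] |
| | least squares | $Nd+d^2$ | [4] |
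| | well-conditioned linear programs | $Nd^{3/2}+d^2$ | [4] |
| | general convex | $Nd^2$ | [2, 3] |
| | **general convex** | $Nd^{7/5}+\mathrm{poly}(d)$ | **Theorem 1** |

**Upper bounds.** Vempala, Wang and Woodruff [3, Theorem 1.12] give the $\tilde O(Nd^2)$ bound for convex programs. Ghadiri et al. [4] reach exponent $3/2$ for linear programs through a distributed interior-point method, which relies on the constraint matrix. For general sums, their blackboard protocol costs $\tilde O(\sum_i d_i^2)$ when $f_i$ depends on $d_i$ coordinates. Alimisis, Davies and Alistarh [5] reduce the dependence on $\kappa$ through quantised preconditioners, under additional structural assumptions.

**Oracle complexity.** Accelerated variance reduction uses $\tilde O(N+\sqrt{N\kappa})$ gradients [6]. Carmon et al. [7] minimise a maximum of $N$ functions with $\tilde O(N\varepsilon^{-2/3}+\varepsilon^{-8/3})$ calls. These bounds are independent of $d$, but polynomial in $\kappa$ or $1/\varepsilon$.

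**Techniques.** Sampling constraints and then adding the few violated ones is Clarkson's idea [8]. Subtracting a linearisation before sampling comes from variance reduction [9]. The movement bound in Lemma 5 adapts the Steiner-point argument of Bubeck et al. [10] and its functional version by Sellke [11]. The depth of our centre rests on theorems of Bizeul and Klartag [12] and E. Milman [13].

## 3 Preliminaries and background

**Coordinator model.** Every node has a private channel to the coordinator, and all bits on all channels are counted. Local computation is free. Only the coordinator uses randomness.

**Conventions.** Rescale so that $G=1$, and shift so that $f_i(0)=0$. Extend $f_i$ to a convex $1$-Lipschitz function on $\mathbb R^d$, and add $\operatorname{dist}(x,[0,1]^d)$ to it. The inputs are now $2$-Lipschitz on $\mathbb R^d$, and projection onto the cube does not increase them. It suffices to solve the unconstrained problem, which has a minimiser $x^*\in[0,1]^d$ with $F(x^*)\in[-N\sqrt d,0]$.

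Set $L=C_0+\lceil\log_2(Nd/\varepsilon)\rceil$ for a large constant $C_0$. We write *poly* for $(dL)^{O(1)}$. A quantity is *negligible* if it is at most $2^{-L^2+O(L)}$.

**Gaussian vectors.** Let $\mathbb B$ be the Euclidean unit ball and $g$ a standard Gaussian vector. For a convex body $K$, let $w(K)=\mathbb E\max_{x\in K}\langle g,x\rangle$. If $0$ is interior to $K$, its gauge is $\|x\|_K=\inf\{t>0:x\in tK\}$. We use four standard facts.

- A $b$-Lipschitz function of $g$ exceeds its mean by $2bL$ with negligible probability.
- A closed half-space that meets $\mathbb B$ has Gaussian measure at least $0.15$.
- If $\varphi$ is convex and $\|Q\|\le1$, then $\mathbb E\varphi(Qg)\le\mathbb E\varphi(g)$. Consequently $w(QK)\le\|Q\|w(K)$ for every matrix $Q$, $\operatorname{diam}K\le3w(K)$, and $\|\cdot\|_K$ is $3\mathbb E\|g\|_K$-Lipschitz.
- The map $Q\mapsto w(QK)$ is convex.

**Convex geometry.** A distribution is *isotropic* if it has mean zero and identity covariance. Neither part of the following theorem assumes symmetry.

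**Theorem 3.** *There is an absolute constant $C$ for which the following hold.*

*(a) (Bizeul and Klartag [12].) If the uniform distribution on a convex body $K\subset\mathbb R^n$ is isotropic, then $\mathbb E\|g\|_K\le C\log^C(n+1)$.*

*(b) (Milman [13].) If $X\in\mathbb R^d$ is isotropic and log-concave, then the body $Z$ with support function $v\mapsto(\mathbb E|\langle v,X\rangle|^d)^{1/d}$ satisfies $w(Z)\le Cd\log^2(d+1)$.*

**Sampling from convex bodies.** Call $K\subseteq2^{O(L)}\mathbb B$ *accessible* if $K=\{\varphi\le0\}$, where $\varphi$ is convex and $2^{O(L)}$-Lipschitz and $\min\varphi\le-2^{-O(L)}$. An *access* is an evaluation of $\varphi$ to poly bits.

The ellipsoid method finds a ball of radius $2^{-O(L)}$ inside such a body with poly accesses [14]. Now take an explicit log-concave density on $K$ whose values differ by a factor of at most $2^{\mathrm{poly}}$. By log-concave sampling [15], poly accesses suffice to estimate its mean and covariance to accuracy $1/\mathrm{poly}$ in its isotropic coordinates, with negligible failure probability.

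**Lipschitz envelopes.** Let $D\ge0$ be convex with $D(0)=0$. Then $D(\sum_j a_jx_j)\le\sum_j a_jD(x_j)$ whenever $a_j\ge0$ and $\sum_j a_j\le1$. We use this repeatedly. For $\tau>0$, the *envelope* of $D$ is

$$H(x)=\min_{x'}\bigl(D(x')+\tau|x-x'|\bigr).$$

It is convex and $\tau$-Lipschitz, and $0\le H\le D$.

**Lemma 4.** *If $D\le\tau$ on $\mathbb B$, then for all $x$ and all $b>1$,*

$$\min\{bD(x/b),\,(b-1)\tau\}\le H(x).$$

*Proof.* Suppose $H(x)<(b-1)\tau$. Write $x=x'+re$, where $x'$ attains the minimum, $|e|=1$ and $0\le r<b-1$. Since $(1+r)/b\le1$, we get $bD(x/b)\le D(x')+rD(e)\le H(x)$. ∎

## 4 A slowly moving centre

Fix $W$ with $d\le W\le\mathrm{poly}$, and put $\lambda=8WL/d$. For a convex body $K$ with $w(K)\le W$, let $\mu_{K,g}$ be the distribution on $K$ with density proportional to $e^{\langle g,x\rangle/\lambda}$. Define the *centre* of $K$ as

$$c(K)=\mathbb E_g\bigl[\text{mean of }\mu_{K,g}\bigr].$$

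Letting $\lambda\to0$ would give the Steiner point, and letting $\lambda\to\infty$ would give the centroid. Our choice retains a useful property of each.

Write $\omega(g)=\max_{x,x'\in K}\langle g,x-x'\rangle$. This function has mean at most $2W$ and is $3W$-Lipschitz. Hence $\omega(g)\le\lambda d$ except with negligible probability.

**Lemma 5.** *Let $K_1\supseteq\dots\supseteq K_n$ be convex bodies, with $n\le2^{L^2}$ and $w(K_1)\le W$. Suppose $K_n$ contains a ball of radius $2^{-L^2}$. Then*

$$\sum_{j<n}|c(K_j)-c(K_{j+1})|\le WL^5.$$

*Proof.* Let $\Phi_j(g)=\lambda\log\int_{K_j}e^{\langle g,x\rangle/\lambda}\,dx$. Gaussian integration by parts gives

$$c(K_j)=\mathbb E\nabla\Phi_j(g)=\mathbb E[g\,\Phi_j(g)].$$

Let $e_j$ be a unit vector along $c(K_j)-c(K_{j+1})$. Since $\Phi_j\ge\Phi_{j+1}$, the sum in the lemma equals

$$\mathbb E\sum_{j<n}\langle g,e_j\rangle(\Phi_j-\Phi_{j+1})\le\mathbb E\Bigl[\max_j|\langle g,e_j\rangle|\,(\Phi_1-\Phi_n)\Bigr].$$

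The maximum has root mean square $O(L)$. With $\omega$ defined by $K_1$, we have

$$\Phi_1-\Phi_n\le\omega(g)+\lambda\log\frac{\operatorname{vol}K_1}{\operatorname{vol}K_n}\le\omega(g)+O(WL^3).$$

Cauchy–Schwarz bounds the sum by $O(WL^4)$. ∎

To show that the centre lies deep inside $K$, we need to average Gaussians of different shapes.

**Lemma 6.** *For invertible matrices $A_1,\dots,A_n$ there are orthogonal matrices $O_j$ such that $\bar A=\frac1n\sum_jA_jO_j$ is invertible, $\|\bar A^{-1}A_j\|\le n$ for all $j$, and every convex body $K$ satisfies*

$$w(\bar A^{-1}K)\le\frac1n\sum_jw(A_j^{-1}K).$$

*Proof.* Maximise $|\det\bar A|$ over all matrices $O_j$ of operator norm at most $1$. The maximum is positive, because each $A_jO_j$ can be made positive definite.

By first-order optimality, $O_j$ maximises $\operatorname{tr}(\bar A^{-1}A_jO)$ over $\|O\|\le1$. As $\bar A^{-1}A_j$ is invertible, this forces $O_j$ to be orthogonal and $P_j=\bar A^{-1}A_jO_j$ to be symmetric positive definite.

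The $P_j$ average to $I$, so $\|P_j\|\le n$. Since $P^{-1}\succeq2I-P$, the matrix $Q=\frac1n\sum_jP_j^{-1}$ satisfies $Q\succeq I$. Therefore

$$w(\bar A^{-1}K)\le w(Q\bar A^{-1}K)\le\frac1n\sum_jw(P_j^{-1}\bar A^{-1}K)=\frac1n\sum_jw(A_j^{-1}K).\qquad∎$$

**Lemma 7.** *There is $\alpha=L^{O(1)}$, at least $1$ and independent of $W$, with the following property. Given an accessible body $K$ with $w(K)\le W$, poly accesses suffice to find, except with negligible probability, a point $x$ and an invertible matrix $A$ such that*

1. *$|x-c(K)|\le1$;*
2. *$\Pr[x+Ag\notin K]$ is negligible, and hence $x+A\mathbb B\subseteq K$;*
3. *$w(A^{-1}K)\le\alpha d$.*

*Proof.* First fix a vector $h$ with $\omega(h)\le\lambda d$, and a point $x_0\in K$. For $n=2^{L^2}$, consider the convex body

$$\tilde K=\bigl\{(x,z)\in K\times\mathbb R^n:\ |z|\le1+\langle h,x-x_0\rangle/(\lambda n)\bigr\}.$$

This body is used only in the analysis. The $x$-marginal $\nu$ of its uniform distribution has density proportional to $(1+\langle h,x-x_0\rangle/(\lambda n))^n$. This density is log-concave and agrees with that of $\mu_{K,h}$ up to a factor $1+O(d^2/n)$. Let $m$ and $\Sigma$ be the mean and covariance of $\nu$.

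By symmetry in $z$, the body $\tilde K$ has centroid $(m,0)$ and block-diagonal covariance. Apply Theorem 3(a) to it and project onto the first factor. This gives

$$\mathbb E\|\Sigma^{1/2}g\|_{K-m}\le\alpha_0,\qquad 1\le\alpha_0=L^{O(1)}. \tag{2}$$

Next fix a vector $v$, and let $x\in K$ maximise $|\langle v,x-m\rangle|$, with maximum $b$. On $\frac34x+\frac14K$ this function is at least $b/2$, and that set has $\nu$-measure at least $\frac12(4e)^{-d}$. Thus $(\mathbb E_\nu|\langle v,X-m\rangle|^d)^{1/d}\ge b/50$. Theorem 3(b) now gives

$$w(\Sigma^{-1/2}K)=O(dL^2). \tag{3}$$

By sampling from $\nu$, obtain estimates satisfying

$$|\Sigma^{-1/2}(\hat m-m)|\le\frac1{12\alpha_0W},\qquad \tfrac12\Sigma\preceq\hat\Sigma\preceq\Sigma.$$

Then $|\hat m-m|\le1/4$ and $\|\hat m-m\|_{K-m}\le1/2$. By (2) and concentration, $\|\hat\Sigma^{1/2}g\|_{K-m}\le7\alpha_0L$ except with negligible probability. Hence the pair $\hat m$ and $\hat A=\hat\Sigma^{1/2}/(14\alpha_0L)$ has property 2. By (3), it has property 3 with $\alpha=O(\alpha_0L^3)$.

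Repeat this for poly independent Gaussian vectors $h$. Let $x$ be the average of the points $\hat m$, and let $A$ be the average of the matrices $\hat A$ supplied by Lemma 6. Hoeffding's inequality gives property 1, since $\operatorname{diam}K\le3W$. The point $x+Ag$ is an average of points $\hat m+\hat AOg$, so a union bound gives property 2. Lemma 6 gives property 3. ∎

## 5 Optimisation with sketched probes

### 5.1 Algorithm description

We use the parameters

$$T=\lceil4d^{2/5}\rceil,\quad W=64\alpha d,\quad V=WL^5,\quad R=4WTL,\quad B=R^2+1,$$

$$\tau=N^{-1/2},\quad \sigma=\frac{\tau}{32TB},\quad p=\min\{1,\tau RB^2dL^3\},$$

$$q=10L^2,\quad k=\max\{q,\lceil4V^2/T^4\rceil\}.$$

Only $T$ and $k$, both $\tilde O(d^{2/5})$, determine the exponent in the leading term. We first describe the protocol with real-valued messages.

**Runs and states.** A *run* is given a target $\theta\in[-N\sqrt d,0]$. If $F(x^*)\le\theta$, it must find $y$ with $F(y)\le\theta+\varepsilon/2$. Bisection on $\theta$ then solves (1) in $O(L)$ runs. A run that exceeds its communication budget is aborted, and every output is checked by evaluating $F$. We may therefore assume $F(x^*)\le\theta$ in the analysis.

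The *state* consists of a point $y$, an invertible matrix $A$, an accessible body $K$ and a gap $\Delta$. It is *valid* if the following hold.

- **(V1)** $F\le\theta+\Delta$ on $y+A\mathbb B/R$.
- **(V2)** $\sum_i\Pr\bigl[f_i(y+Ag)+f_i(y-Ag)-2f_i(y)>\sigma\Delta/2\bigr]\le B/\sigma$.
- **(V3)** $w(A^{-1}K)\le W$ and $A^{-1}(K-y)\subseteq R\mathbb B$.
- **(V4)** $K$ contains the ball $U=x^*+\frac{\varepsilon}{40N}\mathbb B$.

Initially $y=0$, $A=I$, $K=2\sqrt d\,\mathbb B$ and $\Delta=4N\sqrt d$. This state is valid. For (V2), each second difference is at most $4|g|$, so Markov's inequality bounds the sum by $2/\sigma$.

The run stops when $F(y)\le\theta+\varepsilon/2$. Otherwise $\Delta>\varepsilon/2$, and it performs a *phase*.

**Coordinates for a phase.** Apply affine changes of the variable and of the function values so that

$$y=0,\qquad A=I,\qquad \theta=0,\qquad \Delta=1.$$

The nodes are told the original $y$ and $\Delta$, but not $A$. To send a vector $z$, the coordinator transmits $Az$. This suffices because the nodes only form linear combinations of received vectors and evaluate their functions.

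Node $i$ chooses an affine function $\ell_i\le f_i$ with $\ell_i(0)=f_i(0)$ and sends it to the coordinator. Put $\ell=\sum_i\ell_i$ and $D_i=f_i-\ell_i$. Let $H_i$ be the envelope of $D_i$ with parameter $\tau$.

Every node begins the phase *passive*. A node that *reports* in one of the tests below becomes *active* for the rest of the phase.

**Setup.** The coordinator sends each node $q$ Gaussian vectors. Node $i$ reports if $D_i>\sigma$ at any of them. Each node also receives $q$ *sketches*, each a list of $k$ Gaussian vectors. All these vectors are independent.

**Update.** The coordinator samples each passive node afresh with probability $p$, and defines the model

$$M(x)=\ell(x)+\sum_{i\text{ active}}D_i(x)+\frac1p\sum_{i\text{ sampled}}H_i(x).$$

It replaces $K$ by $K\cap\{M\le1/4\}$ and applies Lemma 7 to obtain a point and a matrix. An access to $K$ involves only nodes that were active or sampled in some update of this run. To evaluate $H_i$, the coordinator solves its defining convex program with poly calls to node $i$.

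**Probe.** All nodes know an *anchor* $a$. To probe a point $x$, write $x-a=re$ with $r\ge0$ and $|e|=1$. For each sketch $g_1,\dots,g_k$ of each passive node, let $\xi_j=\langle g_j,e\rangle$. The coordinator sends the $k$ numbers $r\xi_j/|\xi|^2$, and the node computes

$$\hat x=a+\sum_{j=1}^k\frac{r\xi_j}{|\xi|^2}\,g_j.$$

Node $i$ reports if $D_i(\hat x/(4T))>\sigma$ for any of its sketches.

**Main loop.** After setup, perform an update and broadcast its point as the anchor. Repeat the following steps until $T$ points have been accepted.

1. Let $x$ be the point from the latest update. If $|x-a|>V/T$, broadcast $x$ as the new anchor.
2. Probe $x$.
3. Perform an update, and call its point $x'$.
4. If $|x'-x|\le T$, *accept* $x'$ and broadcast it. Each passive node with $D_i(x'/2)>\tau/2$ reports. Then perform another update.

**End of the phase.** Let $x_1,\dots,x_T$ be the accepted points. Let $A_t$ and $K_t$ be the matrix and body from the update that produced $x_t$. Put $\bar x=\frac1T\sum_tx_t$, and take $\bar A=\frac1T\sum_tA_tO_t$ from Lemma 6. The next state consists of the current $K$ together with

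$$y'=\frac{\bar x}{32},\qquad A'=\frac1{64}\Bigl(\bar A\bar A^\top+\frac{\bar x\bar x^\top}{4L^2}\Bigr)^{1/2},\qquad\Delta'=1-\frac1{512}. \tag{4}$$

### 5.2 Analysis

Consider a phase that starts from a valid state. We record two consequences of the setup.

First, $\ell(0)\ge0$, and $\ell\le F\le1$ on $\mathbb B/R$. Thus $|\nabla\ell|\le R$, and

$$\ell\ge-R^2\quad\text{on }R\mathbb B. \tag{5}$$

Second, if $D_i>\sigma$ at a point of $\mathbb B$, then $D_i>\sigma$ on a closed half-space containing that point. Each setup vector detects this with probability at least $0.15$. So, except with negligible probability,

$$D_i\le\sigma\quad\text{on }\mathbb B,\text{ for every passive node }i. \tag{6}$$

**The model.** At a given update, define $M_i=D_i$ for active nodes and $M_i=H_i$ for passive nodes.

**Lemma 8.** *Except with negligible probability, an update preserves (V4) and accessibility, and every $x$ in the new body satisfies*

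$$\ell(x)+\sum_{i=1}^NM_i(x)\le\frac12, \tag{7}$$

$$\sum_{i=1}^N\min\{2D_i(x/2),\tau\}\le B. \tag{8}$$

*Proof.* Let $S=\sum_{i\text{ passive}}H_i$ and $\hat S=p^{-1}\sum_{i\text{ sampled}}H_i$. With $\gamma=1/(30B)$, we claim that

$$|\hat S-S|\le\gamma(S+1)\quad\text{throughout }R\mathbb B.$$

This is immediate if $p=1$. Otherwise, note that $0\le H_i\le\tau R$ on $R\mathbb B$. At a fixed point, Bernstein's inequality gives the claim with $\gamma/2$ in place of $\gamma$, except with probability

$$2\exp\bigl(-\gamma^2p/(12\tau R)\bigr)=e^{-\Omega(dL^3)}.$$

Both sums are $N\tau/p$-Lipschitz. A union bound over a net of size $e^{O(dL)}$ proves the claim. In particular, $|\hat S-S|\le1/10$ wherever either sum is at most $B$.

On $U$ we have $\ell+\sum_iM_i\le F\le1/10$. By (5), $S\le B$ there, so $M\le1/5$. This preserves (V4) and the margin required for accessibility.

If $x$ is in the new body, then $M(x)\le1/4$, so $\hat S(x)\le B$ by (5). This gives (7).

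Finally, $\min\{2D_i(x/2),\tau\}\le M_i(x)$ for every $i$. For active nodes this is convexity, and for passive nodes it is Lemma 4 with (6). Summing and applying (5) and (7) gives (8). ∎

**The number of iterations.** Lemma 5 bounds the total movement of the exact centres by $V$, and each computed point is within $1$ of its centre. An iteration that does not accept therefore moves the centre by at least $T-2\ge T/2$. A phase has at most

$$J=T+2V/T$$

iterations. In the same way, each change of anchor accounts for movement at least $V/(2T)$, so there are at most $2T+1$ anchors.

**The probes.** We need the probes to find every relevant node while activating few others.

**Lemma 9.** *Except with negligible probability, every node that remains passive after a probe of $x$ satisfies $D_i(x/(4T))\le\sigma$. With probability at least $1-2L^{-3}$, at most $\sqrt N\cdot\mathrm{poly}$ nodes become active in the phase.*

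*Proof.* For the analysis, stop the execution if (6), Lemma 7 or Lemma 8 fails.

*A fixed probe.* Suppose $x$ and $a$ are independent of a sketch. Splitting each $g_j$ into its components along $e$ and orthogonal to $e$ gives

$$\hat x=x+\frac r{|\xi|}\,h,$$

where $h$ is a standard Gaussian in $e^\perp$, independent of $\xi$. The error is symmetric. If $D_i(x/(4T))>\sigma$, convexity shows that each sketch causes a report with probability at least $1/2$. The probability that all $q$ sketches miss is negligible.

For the upper bound on reports, we have $|\xi|\ge\sqrt k/2$ except with negligible probability. Since $r\le V/T$, the number $b=r/(T|\xi|)$ is then at most $1$. Write $h=(g^++g^-)/2$, where $g^\pm=h\pm g_0e$ for an independent standard normal $g_0$. Each $g^\pm$ is standard Gaussian, and

$$\frac{\hat x}{4T}=\frac1{2T}\cdot\frac x2+\frac b8g^++\frac b8g^-.$$

A report thus requires $D_i>\sigma$ at $x/2$, $g^+$ or $g^-$. Let $\rho_i(x,a)$ be the probability that node $i$ would report if given fresh sketches. By (8) and (V2),

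$$\sum_i\rho_i(x,a)\le4qB/\sigma. \tag{9}$$

*Reusing the sketches.* Fix node $i$ and all randomness except its sketches. Consider the execution in which this node always answers "no" to a probe. Its sequence of probes is fixed. The real execution follows that sequence until the node first reports in a probe. A union bound over the sequence, and then over $i$, proves the first claim.

Let $\rho^{(1)},\rho^{(2)},\dots$ be the values of $\rho_i$ along the fixed sequence, while $i$ is passive. The node reports with probability at most $u=\min\{1,\sum_j\rho^{(j)}\}$. The real execution reaches the $j$th probe of this sequence with probability at least $1-\sum_{j'<j}\rho^{(j')}$. Hence the expected sum of $\rho_i$ over the real execution is at least

$$\sum_j\rho^{(j)}\Bigl(1-\sum_{j'<j}\rho^{(j')}\Bigr)_+\ \ge\ \int_0^u(1-t)\,dt\ \ge\ \frac u2.$$

Average over the remaining randomness, sum over $i$, and apply (9). The expected number of probe reports is at most $8JqB/\sigma$.

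By (V2), setup causes at most $qB/\sigma$ reports in expectation. By (8), step 4 causes at most $TB/\tau$ reports in total. All three quantities are $\sqrt N\cdot\mathrm{poly}$, and Markov's inequality finishes the proof. ∎

**Convergence.** The next lemma uses the fact that a node can report in step 4 at most once.

**Lemma 10.** *Except with negligible probability, the state (4) is valid.*

*Proof.* Property (V4) follows from Lemma 8.

*Property (V1).* Every point of $y'+A'\mathbb B/R$ has the form

$$z=\frac1{64}\Bigl(\bigl(2+\tfrac{v_0}{2L}\bigr)\bar x+\bar Av\Bigr),\qquad |v_0|,|v|\le1/R.$$

Set $s=(2+v_0/(2L))/64$, which lies in $[1/64,3/64]$. Then

$$z=\frac sT\sum_{t=1}^Tz_t,\qquad z_t=x_t+\frac{A_tO_tv}{64s}. \tag{10}$$

Since $x_t+A_t\mathbb B\subseteq K_t\subseteq R\mathbb B$, we have $z_t\in K_t$ and $|z_t-x_t|\le1$.

Let $M_{i,t}$ denote $M_i$ at the update that produced $x_t$. Unless node $i$ reports when $x_t$ is accepted, we have

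$$4D_i(z_t/4)\le M_{i,t}(z_t). \tag{11}$$

For an active node this is convexity. For a passive node that does not report, (6) gives

$$4D_i(z_t/4)\le2D_i(x_t/2)+D_i(z_t-x_t)\le\tau+\sigma<3\tau.$$

Lemma 4 with $b=4$ then gives (11).

Now suppose node $i$ does report when $x_t$ is accepted. It passed the preceding probe, at a point $x$ with $|x_t-x|\le T$. By Lemma 9 and (6),

$$D_i\Bigl(\frac{z_t}{8T}\Bigr)\le\frac12D_i\Bigl(\frac x{4T}\Bigr)+\frac12D_i\Bigl(\frac{z_t-x}{4T}\Bigr)\le\sigma.$$

This happens for only one index $t$, so (11) holds for all other indices. Write

$$z=8s\cdot\frac{z_t}{8T}+\sum_{t'\ne t}\frac{4s}T\cdot\frac{z_{t'}}4.$$

The coefficients sum to at most $12s<1$. Therefore

$$D_i(z)\le8s\sigma+\frac sT\sum_{t'=1}^TM_{i,t'}(z_{t'}).$$

For a node that never reports in step 4, (11) gives the same bound without the term $8s\sigma$.

At most $TB/\tau$ nodes report in step 4. Summing over all nodes and using (7), we obtain

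$$
\begin{aligned}
F(z)&\le(1-s)\ell(0)+\frac sT\sum_t\Bigl(\ell(z_t)+\sum_iM_{i,t}(z_t)\Bigr)+\frac{8s\sigma TB}{\tau}\\
&\le1-s+\frac s2+\frac s4\ \le\ 1-\frac1{256}\ <\ \Delta'.
\end{aligned}
$$

*Property (V2).* Each of the points $z^\pm=y'\pm A'g$ is distributed as $z$ in (10), with $v_0$ and $v$ now standard Gaussian. Except with negligible probability, $|v_0|\le2L$ and, by Lemma 7, all $z_t\in K_t\subseteq K_1$. In that case $z^\pm=s\bar z$ for some $\bar z\in K_1$ and $s\le3/64$, so

$$D_i(z^\pm)\le\tfrac1{10}D_i(\bar z/2).$$

By (8), for each sign at most $2B/(5\sigma)$ nodes have $D_i(z^\pm)>\sigma/8$. Every other node satisfies

$$f_i(z^+)+f_i(z^-)-2f_i(y')\le D_i(z^+)+D_i(z^-)\le\sigma/4<\sigma\Delta'/2.$$

Taking expectations gives (V2).

*Property (V3).* From (4), $\|A'^{-1}\bar A\|\le64$ and $|A'^{-1}\bar x|\le128L$. Since $K\subseteq K_t$ for all $t$, Lemmas 6 and 7 give

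$$w(A'^{-1}K)\le64\alpha d=W.$$

For $x\in K$, we have $|A_t^{-1}(x-x_t)|\le\operatorname{diam}(A_t^{-1}K_t)\le3\alpha d$. Also $\|\bar A^{-1}A_t\|\le T$. Writing $x-y'=\frac1T\sum_t(x-x_t)+\frac{31}{32}\bar x$, we conclude that

$$|A'^{-1}(x-y')|\le3WT+128L\le R.\qquad∎$$

The gap shrinks by a constant factor in each phase. A run therefore has $O(L)$ phases, and the whole protocol has $O(L^2)$. The total failure probability is $O(1/L)$, which is below $1/3$ for large $C_0$.

**Finite precision.** In the original coordinates, $y+A\mathbb B$ stays inside $2\sqrt d\,\mathbb B$. Indeed, the calculation giving (10) expresses every point of the new ellipsoid as a convex combination of $y$ and points of the bodies $K_t$. Properties (V3) and (V4) bound $\|A^{-1}\|$. Thus $\|A\|$ and $\|A^{-1}\|$ are $2^{O(L)}$. Except with negligible probability, so are the magnitudes of all transmitted numbers.

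Round $y$, the transmitted coefficients of $\ell_i$, and all messages in setup, probes and broadcasts to multiples of $2^{-L^2}$. This changes the tested function values by negligible amounts. All thresholds and gaps are at least $2^{-O(L)}$, so each rounded test lies between two exact tests whose thresholds differ from the stated one by a negligible fraction. The slack in the constants of Lemmas 8–10 absorbs these changes. Accesses to $K$ use poly-bit numbers.

**Communication cost.** Apart from accesses to $K$, in one phase each node exchanges

- $O(qk)$ vectors during setup;
- $O(T)$ vectors as anchors and accepted points;
- $O(Jqk)$ numbers during probes.

We have $T,k=\tilde O(d^{2/5})$ and $J=\tilde O(d^{3/5})$. This amounts to $\tilde O(d^{7/5})$ bits per node.

The whole protocol performs poly updates. Except with negligible probability, each samples at most $2pN+L^3$ nodes, which is at most $\sqrt N\cdot\mathrm{poly}$. Together with Lemma 9, this shows that only $\sqrt N\cdot\mathrm{poly}$ nodes ever take part in an access. There are poly accesses, each costing poly bits per participating node. Their total cost is $\sqrt N\,Q$ for some $Q=\mathrm{poly}$, and $\sqrt N\,Q\le N+Q^2$. This proves Theorem 1. ∎

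**Oracle cost.** For Theorem 2, take $T=\lceil4\sqrt d\,\rceil$ and omit the anchors and sketches. A probe simply tests whether $D_i(x/(4T))>\sigma$. The first claim of Lemma 9 is now immediate, and (8) bounds the number of reports per probe by $B/\sigma$. The rest of the analysis is unchanged.

Apart from accesses to $K$, each function is queried $O(q+T+V/T)=\tilde O(\sqrt d)$ times per phase. The accesses use at most $\sqrt N\cdot\mathrm{poly}\le N+\mathrm{poly}$ further calls. ∎

## 6 Discussion and future work

With many nodes, convexity alone is enough to optimise at a subquadratic cost per node. The coordinator learns the geometry of the problem from a vanishing fraction of the nodes, and the others never need to receive it.

The main remaining question is the optimal exponent. Our analysis pays for a path of length $\tilde O(d)$ and gains a factor $\sqrt k$ from $k$ Gaussian vectors. Sketches adapted to the shape of the body, or to the individual node, might gain more. It would also be valuable to reduce the additive term enough for the improvement to apply at moderate $N$, and to decide whether a deterministic protocol can achieve a subquadratic cost.
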